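# PID Tracking Controller Design for Satellite Attitude Under Unknown Bounded Disturbance Using an Integrator in the Ambient Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We apply a fixed-gain PID law to the quaternion tracking error in the ambient Euclidean space $\mathbb H$, so that all four components of the error are integrated. The plant is a fully actuated rigid body with unknown inertia. The reference has bounded angular velocity and acceleration, and the disturbance is bounded and Lipschitz in the attitude. We prove that the attitude converges to the reference in ${\rm SO}(3)$ for all positive gains and all initial states, and that the quaternion error converges to zero from almost every initial state of the closed loop. On those solutions, the integral of the squared error over $[0,T]$ is $O(T^{1/2})$. It is $O(T^{1/3})$ if the torque that the feedback must supply along the reference has two bounded derivatives, and it is bounded if that torque is constant. Both exponents are attained. The curvature of the unit sphere turns the fourth integrator into an adaptive proportional gain, which can grow without bound when the required torque is not constant.

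## 1 Introduction

Integral action is awkward in attitude control because attitudes cannot be added. Existing designs therefore integrate a three-dimensional quantity, such as the gradient of an error function or the PD command. The alternative of summing configurations in an ambient space is explicitly set aside in [13]. The embedding approach to control on manifolds [1] makes that alternative natural. Ko, Phogat, Petit and Chang [4] design an attitude controller in the space $\mathbb H\cong\mathbb R^4$ of all quaternions, where the tracking error $e_q=q_0^*q-1$ is an ordinary vector. Their disturbance estimator nevertheless has three components. Their law uses the inertia, its convergence is proved for a constant disturbance with a known bound, and a persistent error remains in their simulation with a sinusoidal disturbance.

In this article, we ask what happens when the integrator is also placed in $\mathbb H$ and is driven by the whole of $e_q$. The fourth integrator looks useless. Its direction is normal to the unit sphere at the target, and its input has a fixed sign, so it can only wind up. However, the curvature of the sphere gives $e_{q,s}=-\frac12|e_q|^2$, and a normal force at the target becomes a restoring force at nearby points. The fourth integrator thus raises the stiffness of the loop in proportion to the accumulated squared error. We show that this removes every tuning condition, including the Routh–Hurwitz inequality, and that the disturbance no longer needs to be constant.

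The closest earlier results concern PID control on Lie groups. Maithripala and Berg [5] obtain almost global tracking under constant disturbances with an intrinsic PID law and suitably chosen gains. Su and Cai [8] obtain global tracking under constant disturbances with a hybrid PID law. Zhang, Sarlette and Ling reject a constant bias under an inequality between the gains [13], and a state-dependent bias with gains chosen from a bound on its derivative [12]. The law in [2] uses the inertia and gives convergence to a neighborhood of the reference under bounded disturbances. Outside the PID class, the adaptive law in [7] needs no inertia but uses an internal model of the disturbance, and the method of [11] rejects smooth disturbances by integrating the sign of an error with a sufficiently large gain. We know of no earlier PID attitude law that drives the error to zero under every bounded disturbance, for all positive gains and without a model.

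We borrow three ideas. The rule that a gain should grow with the squared error is classical in adaptive control [10], although here it comes from the embedding. The energy function with a cross term follows [9], and the sign switch in Corollary 1 is adapted from [6]. The contributions are: a) a global convergence theorem for the PID law in $\mathbb H$ with arbitrary positive gains, under Assumption 1 below, and b) sharp growth rates for the accumulated error, including an exact asymptotic formula for smooth periodic torques. Throughout, measurements are exact and the actuators are ideal.

Section 2 presents the controller and the proofs. Section 3 works out three case studies analytically, and Section 4 concludes.

## 2 Main Results

We use the notation of [4]. A quaternion $q=q_s+q_v$ has scalar part $q_s=[q]_s$, vector part $q_v=[q]_v$ and conjugate $q^*=q_s-q_v$. Pure quaternions are identified with vectors in $\mathbb R^3$, and they satisfy $uw-wu=2u\times w$. The Euclidean inner product on $\mathbb H$ is $\langle q,r\rangle=[q^*r]_s$, and $|qr|=|q||r|$. The unit sphere is ${\rm S}^3$, and $\pm q\in{\rm S}^3$ represent the same element of ${\rm SO}(3)$.

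The letters $a$ and $C$ denote positive constants that may change from line to line. They do not depend on time, but they may depend on the solution unless stated otherwise. Differential relations hold almost everywhere. We use Barbalat's lemma [3, Lemma 8.2]: a uniformly continuous function whose integral over $[0,t]$ converges as $t\to\infty$ tends to zero.

### 2.1 Tracking Control of a Rigid Body Under Unknown Bounded Disturbance

Consider the rigid body

$$
\dot q=\tfrac12q\Omega,\qquad \mathbb I\dot\Omega=(\mathbb I\Omega)\times\Omega+\tau+\Delta(t,q),\tag{1}
$$

where $(q,\Omega)\in{\rm S}^3\times\mathbb R^3$ and $\mathbb I$ is symmetric and positive definite. Let $(q_0,\Omega_0)\in {\rm S}^3\times\mathbb R^3$ be a reference with $\dot q_0=\frac12q_0\Omega_0$. Let $\tau_0(t)$ be an optional feedforward torque, which may be zero.

**Assumption 1.** The function $\Omega_0$ is $C^1$. The functions $\Omega_0$, $\dot\Omega_0$, $\tau_0$ and $\Delta$ are bounded and measurable in $t$, and $\Delta$ is Lipschitz in $q$ uniformly in $t$.

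This assumption holds throughout, and none of the bounds is known to the controller. Define

$$
p=q_0^*q,\qquad e_q=p-1,\qquad \Omega_r=p^*\Omega_0p,\qquad \omega=\Omega-\Omega_r .
$$

We form the PID force in $\mathbb H$ and apply its tangential component to the body:

$$
\dot\sigma=e_q,\qquad \tau=\tau_0-\big[p^*(k_Pe_q+2k_D\dot e_q+k_I\sigma)\big]_v,\tag{2}
$$

where $\sigma\in\mathbb H$ and $k_P,k_D,k_I>0$. Since $\dot e_q=\frac12p\omega$, this is the polynomial feedback

$$
\tau=\tau_0-k_D\omega+[p^*\lambda]_v,\qquad \lambda=k_P-k_I\sigma .\tag{3}
$$

We call $K=\lambda_s$ the *stiffness*, because $[p^*\lambda]_v=-Kp_v+p_s\lambda_v-p_v\times\lambda_v$.

**Lemma 1.** *The closed loop (1), (2) has the form*

$$
\dot p=\tfrac12p\omega,\qquad \mathbb I\dot\omega=G-k_D\omega+[p^*\lambda]_v+d(t,p),\tag{4}
$$

$$
\dot\lambda=k_I(1-p),\tag{5}
$$

*where $\langle G,\omega\rangle=0$, $|G|\le C(|\omega|+|\omega|^2)$, and $d$ is bounded and Lipschitz in $p$ uniformly in $t$. Solutions exist for all $t\ge0$.*

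*Proof.* We have $\dot p=\frac12(p\Omega-\Omega_0p)=\frac12p\omega$, and hence $\dot\Omega_r=\Omega_r\times\omega+p^*\dot\Omega_0p$. Substituting $\Omega=\omega+\Omega_r$ in (1) gives (4) with

$$
\begin{aligned}
G&=(\mathbb I\omega)\times\omega+(\mathbb I\Omega_r)\times\omega+(\mathbb I\omega)\times\Omega_r-\mathbb I(\Omega_r\times\omega),\\
d&=(\mathbb I\Omega_r)\times\Omega_r-\mathbb I(p^*\dot\Omega_0p)+\tau_0+\Delta(t,q_0p).
\end{aligned}
$$

The first two terms of $G$ are orthogonal to $\omega$. The inner products of the last two with $\omega$ cancel by the triple product identity. Finally, $|\dot\lambda|\le2k_I$ and $\frac{d}{dt}\frac12\langle\omega,\mathbb I\omega\rangle\le|\omega|(|\lambda|+|d|)$, so there is no finite escape time. ∎

By (5),

$$
\dot K=k_I(1-p_s)=\tfrac{k_I}{2}|e_q|^2,\tag{6}
$$

so $K$ is nondecreasing. Adding a real constant $k$ to $\lambda$ and $kp_v$ to $d$ changes neither (4), (5) nor $d(t,1)$. When studying one solution, we may therefore assume that $K(0)>0$. Put

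$$
\rho=|\lambda|\ge K,\qquad n=\lambda/\rho,\qquad y=n^*p,\qquad D=\rho-K=\tfrac{\rho}{2}|n-1|^2 .
$$

Then $[p^*\lambda]_v=-\rho y_v$ and $|p\mp n|^2=2(1\mp y_s)$. Thus the body behaves like a pendulum on ${\rm S}^3$ in a field of strength $\rho$ and direction $n$. From $\dot\rho=k_I(n_s-y_s)$ we obtain

$$
\dot\rho=\tfrac{k_I}{2}|p-n|^2-\frac{k_ID}{\rho},\qquad \dot D=\dot\rho-\tfrac{k_I}{2}|e_q|^2.\tag{7}
$$

Let

$$
E=\tfrac12\langle\omega,\mathbb I\omega\rangle+\rho|p-n|^2,\qquad X=\langle y_v,\mathbb I\omega\rangle,\qquad Q=|\omega|^2+\rho|y_v|^2 .
$$

**Lemma 2.** *Let $(p,\omega)$ satisfy (4), where $\lambda$ is any locally Lipschitz function with $|\lambda|\ge\rho_0>0$. There are $\epsilon,a,C>0$, depending only on $\mathbb I$, $k_D$, $\sup|\Omega_0|$ and $\rho_0$, such that $W=E+\epsilon X$ satisfies $E/2\le W\le2E$ and*

$$
\dot W\le-aQ+C|d|^2+C|\dot\lambda|^2/\rho^2+2\langle\dot\lambda,n-p\rangle,\tag{8}
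$$

$$
W\le CQ\ \text{ if }y_s\ge0,\qquad |W-4\rho|\le CQ\ \text{ if }y_s\le0.\tag{9}
$$

*Proof.* Since $\rho|p-n|^2=2\rho-2\langle\lambda,p\rangle$ and $\langle\lambda,p\omega\rangle=\langle[p^*\lambda]_v,\omega\rangle$,

$$
\dot E=-k_D|\omega|^2+\langle d,\omega\rangle+2\langle\dot\lambda,n-p\rangle.\tag{10}
$$

We also have $\dot y=\frac12y\omega+\dot n^*p$, $|\dot n|\le|\dot\lambda|/\rho$ and $|y_v|\le1$. Hence, by Young's inequality,

$$
\begin{aligned}
\dot X&\le-\rho|y_v|^2+C|\omega|^2+C|\omega||\dot\lambda|/\rho+|y_v|(C|\omega|+|d|)\\
&\le-\tfrac{\rho}{2}|y_v|^2+C\big(|\omega|^2+|d|^2+|\dot\lambda|^2/\rho^2\big).
\end{aligned}
$$

Moreover $|X|\le CQ$, and $Q\le CE$ because $|y_v|\le|p-n|$. A small $\epsilon$ therefore gives $E/2\le W\le 2E$ and (8).

If $y_s\ge0$, then $|p-n|^2\le2|y_v|^2$. If $y_s\le0$, then $|p+n|^2\le2|y_v|^2$. Together with the identity

$$
W-4\rho=\tfrac12\langle\omega,\mathbb I\omega\rangle+\epsilon X-\rho|p+n|^2,\tag{11}
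$$

these bounds give (9). ∎

**Lemma 3.** *Every solution of (4), (5) with $K(0)>0$ satisfies exactly one of the following as $t\to\infty$:*

*(i) $p\to1$, the functions $W$ and $D$ are bounded, and $\rho=O(t^{1/2})$;*

*(ii) $p\to-1$, $\lambda/t\to2k_I$, and $\omega=o(t^{1/2})$.*

*Proof.* By (10), $\dot E\le-\frac{k_D}{2}|\omega|^2+C\le-aE+C\rho$. Since $|\dot\rho|\le2k_I$, a large constant $B$ gives $\frac{d}{dt}(E-B\rho)\le-a(E-B\rho)+2k_IB$. This and (8) yield

$$
E\le C\rho,\qquad \dot W\le-aQ+C,\qquad \tfrac{d}{dt}(W-4\rho)\le-aQ+C.\tag{12}
$$

*Step 1: if $K$ is bounded, then (i) holds.* By (6), $e_q\in L^2$. Suppose that $\rho(t_j)\to\infty$, and fix $L>0$. On $[t_j,t_j+L]$, we have $\rho/\rho(t_j)\to1$ and $n_s=K/\rho\to0$ uniformly. Since $y_s=n_s+\langle n,e_q\rangle$, the integral of $|y_v|^2=1-y_s^2$ over this interval tends to $L$. On the other hand, (12) and $W\ge0$ give

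$$
a\int_{t_j}^{t_j+L}\rho|y_v|^2\,dt\le C\rho(t_j)+CL .
$$

Dividing by $\rho(t_j)$ and passing to the limit gives $aL\le C$ for every $L$, which is impossible. Thus $\rho$ is bounded, and so are $D$, $W$ and $\omega$. Then $e_q$ is Lipschitz and square integrable, so $e_q\to0$.

*Step 2: if $K\to\infty$, then $W$ or $W-4\rho$ is bounded.* By (9) and (12), there is $M>0$ such that both functions have derivative at most $-1$ whenever

$$
W\ge M\quad\text{and}\quad|W-4\rho|\ge M.
$$

In particular, $W-4\rho$ is bounded above. Choose $t_0$ such that $4\rho\ge2M+1$ for $t\ge t_0$.

If $W-4\rho\ge-M$ for all $t\ge t_0$, we are done. Otherwise $W-4\rho<-M$ at some time $t\ge t_0$. Both functions then decrease at least at unit rate for as long as $W>M$, so $W\le M$ is reached in finite time. This inequality persists, because $M\le W\le M+1$ implies $W-4\rho\le-M$ and hence $\dot W\le-1$.

*Step 3: if $K\to\infty$ and $W$ is bounded, then (i) holds.* We have $|p-n|^2\le C/\rho$, so (7) gives

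$$
\dot D\le\dot\rho\le(C-k_ID)/\rho .
$$

Therefore $D$ is bounded and $\rho^2=O(t)$. Also $|e_q|\le|p-n|+|n-1|\le C\rho^{-1/2}\to0$.

*Step 4: if $K\to\infty$ and $W-4\rho$ is bounded, then (ii) holds.* By (12), $\int_t^{t+1}Q\le C$. Moreover,

$$
|\dot y_s|=\big|{-\tfrac12}\langle y_v,\omega\rangle+\langle\dot n,p\rangle\big|\le\frac{Q}{4\sqrt\rho}+\frac{2k_I}{\rho}.
$$

Hence the oscillation of $y_s$ on $[t,t+1]$ and the integral of $1-y_s^2$ over that interval both tend to zero. By continuity, $y\to1$ or $y\to-1$.

If $y\to1$, then (11) and $|X|\le C|\omega|$ force $|\omega|\to\infty$, which contradicts $\int_t^{t+1}Q\le C$. So $y\to-1$, that is, $p+n\to0$, and (11) gives $|\omega|^2=o(\rho)=o(t)$. Since $n_s>0$, we have for large $t$

$$
\dot\rho=k_I(n_s-y_s)\ge k_I/2,\qquad \dot D=k_I(n_s+p_s-y_s-1)\to0 .
$$

Thus $D/\rho\to0$, so $n\to1$ and $p\to-1$. Equation (5) then gives $\lambda/t\to2k_I$. ∎

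We call a solution *tracking* if $e_q\to0$.

**Theorem 1.** *Let Assumption 1 hold and let $k_P,k_D,k_I>0$ be arbitrary. Every solution of (1), (2) satisfies $q-q_0\to0$ or $q+q_0\to0$, so its attitude error in ${\rm SO}(3)$ tends to the identity. The initial states $(q,\Omega,\sigma)$ of the nontracking solutions form a set of Hausdorff dimension at most $7$ in the $10$-dimensional space ${\rm S}^3\times\mathbb R^3\times\mathbb H$. Along every tracking solution, $\Omega$ is bounded and*

$$
\int_0^T|e_q|^2\,dt=O(T^{1/2}).
$$

*Proof.* Everything except the dimension bound follows from Lemma 3 and (6). For that bound we use a cone argument of Chetaev type, with constants that do not depend on the solution.

Fix a small $\gamma\in(0,\frac12)$. For an integer $T\ge\gamma^{-2}$, let $Z_T$ be the set of states at time $T$ of the solutions that satisfy

$$
|p+1|\le\gamma,\qquad|\omega|\le\gamma\sqrt t,\qquad|\lambda-2k_It|\le\gamma t\qquad\text{for all }t\ge T.\tag{13}
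$$

By Lemma 3, each nontracking solution passes through $Z_T$ for all large $T$. On the region (13), $x=p_v$ is a coordinate for $p$.

Take two solutions satisfying (13), and denote their differences by $\delta x,\delta\omega,\delta\lambda$. Put

$$
H=-\langle\delta x,\mathbb I\,\delta\omega\rangle,\qquad N=|\delta\omega|^2+t|\delta x|^2 .
$$

Write $\dot x=-\frac12\omega+\frac12[(p+1)\omega]_v$ and $[p^*\lambda]_v=-2k_Itx+[p^*(\lambda-2k_It)]_v$. The formula for $G$, the Lipschitz bound on $d$, and the inequalities $|\delta p|\le C|\delta x|$ and $\gamma\sqrt t\ge1$ give

$$
\begin{aligned}
|\delta\dot x+\tfrac12\delta\omega|&\le C\gamma\sqrt N,\\
|\mathbb I\,\delta\dot\omega+2k_It\,\delta x|&\le C\gamma\sqrt{tN}+|\delta\lambda|,\\
|\delta\dot\lambda|&\le C|\delta x|,
\end{aligned}
$$

with $C$ independent of $\gamma$ and $T$. For $\gamma$ small enough, it follows that

$$
\begin{aligned}
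\tfrac{d}{dt}\big(H-|\delta\lambda|^2\big)&\ge\tfrac12\langle\delta\omega,\mathbb I\,\delta\omega\rangle+2k_It|\delta x|^2-C\gamma N-C|\delta x||\delta\lambda|\\
&\ge aN-\frac Ct|\delta\lambda|^2 .
\end{aligned}
$$

Since $N\ge2\sqrt t\,|H|/\|\mathbb I\|$, the last expression is at least $H-|\delta\lambda|^2$ when $T$ is large. If $H-|\delta\lambda|^2$ were positive at time $T$, it would grow exponentially, whereas (13) gives $|H|\le C\sqrt t$. Hence $H\le|\delta\lambda|^2$ for any two points of $Z_T$. Equivalently,

$$
|\delta x-\mathbb I\,\delta\omega|^2\le|\delta x+\mathbb I\,\delta\omega|^2+4|\delta\lambda|^2 .
$$

Thus, on $Z_T$, the vector $x-\mathbb I\omega$ is a Lipschitz function of $(x+\mathbb I\omega,\lambda)\in\mathbb R^7$, and $Z_T$ has Hausdorff dimension at most $7$. The flow from time $T$ back to time $0$ is locally Lipschitz. Taking the union over large integers $T$ completes the proof. ∎

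Nontracking solutions can exist. When $d\equiv0$, one is given by $p\equiv-1$, $\omega\equiv0$ and real $\lambda$. A sign switch removes all of them.

**Corollary 1.** *Let Assumption 1 hold, let $\sigma(0)=0$, and fix $\beta\in(0,1)$. In (2), use $p=hq_0^*q$ and $e_q=p-1$ with $h\in\{-1,1\}$, and reverse $h$ whenever $\langle\lambda,p\rangle\le-\beta|\lambda|$. Then, for all positive gains and every initial $(q,\Omega,h)$, there are finitely many switches. After the last one, the solution is a tracking solution for the reference $hq_0$.*

*Proof.* We have $K\ge k_P$. A switch replaces $y$ by $-y$, preserves $\omega$ and $\lambda$, and lowers $E$ by at least $4\beta\rho$. Hence the bound $E\le C\rho$ remains valid. Between two switches, $y_s$ must fall from at least $\beta$ to $-\beta$, so switches cannot accumulate in finite time.

Between switches, $y_s\ge-\beta$ and so $|p-n|^2\le2|y_v|^2/(1-\beta)$. This gives $W\le CQ$ and $\dot W\le-aW+C$. At a switch, the increment of $W$ is at most $-4\beta\rho+C\sqrt\rho$, which is negative when $\rho$ exceeds some $\rho_1$. After a switch with $\rho\le\rho_1$, we have $W\le C\rho_1$. Therefore $W$ is bounded.

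If $K\to\infty$, then $|p-n|\to0$ and switching stops. Suppose that $K$ is bounded. Since $\omega$ and $\dot n$ are bounded, the switches are separated by a fixed time, and $p$ is uniformly Lipschitz between them. On at least one side of each switch, $|e_q|\ge1$. Each switch thus contributes a fixed amount to $\int_0^\infty|e_q|^2dt$, which is finite by (6). Again switching stops.

Lemma 3 applies after the last switch. Case (ii) is excluded, since it implies $y\to-1$ and would cause another switch. ∎

### 2.2 Exact Compensation of Constant and Smoothly Varying Disturbance

Define the residual torque along the reference by

$$
b(t)=d(t,1)=(\mathbb I\Omega_0)\times\Omega_0-\mathbb I\dot\Omega_0+\tau_0+\Delta(t,q_0).
$$

The torque that produces exact tracking is $\tau_0-b$. The function $b$ is constant in each of the following situations:

- The setting of [4], where $\Delta$ is constant and $\mathbb I$ is known, with $\tau_0=\mathbb I\dot\Omega_0-(\mathbb I\Omega_0)\times\Omega_0$.
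- A constant $\Omega_0$ and a constant $\Delta$, with $\tau_0=0$.
- A fixed target attitude and any Lipschitz disturbance $\Delta(q)$, with $\tau_0=0$.

We absorb $b$ into the integrator by setting

$$
\tilde\lambda=\lambda+b,\qquad\tilde d=d-[p^*b]_v .
$$

Then (4) holds with $(\tilde\lambda,\tilde d)$ in place of $(\lambda,d)$, and $\tilde\lambda_s=K$ and $|\tilde d|\le C|e_q|$. A tilde marks each quantity computed from $\tilde\lambda$. Since $|\Omega-\Omega_0-\omega|\le2|\Omega_0||e_q|$, a tracking solution satisfies $\Omega-\Omega_0\to0$ exactly when $\omega\to0$.

**Lemma 4.** *Let $b$ be Lipschitz. Along every tracking solution, for all large $t$,*

$$
\dot{\tilde W}\le-a\tilde W+C_1|e_q|^2+C|\dot b|^2/\tilde\rho^2+2\langle\dot b,\tilde n-p\rangle.\tag{14}
$$

*If $K\ge1$ eventually, the constants can be chosen independently of $k_P$ and of the solution. If $K$ is bounded, then $\omega\to0$, $\lambda_v+b\to0$ and $\tau-(\tau_0-b)\to0$.*

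*Proof.* By Lemma 3, $K\le\tilde\rho\le K+C$, so $\tilde n_s=K/\tilde\rho$ is bounded away from zero. Since $p\to1$, we have $\tilde y_s>0$ for large $t$. Apply (8) and (9) with $\dot{\tilde\lambda}=-k_Ie_q+\dot b$, taking $\rho_0=1$ if $K\ge1$ eventually. The term $2k_I|e_q||\tilde n-p|$ is absorbed by Young's inequality and $|\tilde n-p|^2\le2\tilde W/\tilde\rho$. This proves (14).

If $K$ is bounded, then $\lambda$, $\omega$ and $\dot\omega$ are bounded. Barbalat's lemma gives $\dot p\to0$, so $\omega\to0$. Equation (4) now reads $\mathbb I\dot\omega=\lambda_v+b+o(1)$, where $\lambda_v+b$ is Lipschitz. Integration over $[t,t+u]$ gives $\limsup|\lambda_v+b|\le Cu$ for every $u>0$. Thus $\lambda_v+b\to0$, and (3) gives the claim about $\tau$. ∎

**Theorem 2.** *Let Assumption 1 hold and let $b$ be constant. For all positive gains, every tracking solution satisfies*

$$
\Omega-\Omega_0\to0,\qquad k_I\sigma_v\to b,\qquad K\to K_\infty<\infty,\qquad\int_0^\infty|e_q|^2dt<\infty .
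$$

*There is a number $K_*$, independent of $k_P$ and of the initial state, such that $e_q$ and $\Omega-\Omega_0$ decay exponentially whenever $K_\infty>K_*$.*

*Proof.* Take the constants $a,C_1$ of (14) for $\rho_0=1$, and put

$$
B=2(C_1+1)/k_I,\qquad K_*=\max\{1,\,2Bk_I/a\}.
$$

Suppose that $K$ exceeds $K_*$ at some time. Since $\tilde\lambda$ satisfies (5), the identities (7) hold with tildes, and

$$
\dot{\tilde D}\le\frac{k_I}{\tilde\rho}(\tilde W-\tilde D)-\tfrac{k_I}{2}|e_q|^2 .
$$

For large $t$, the nonnegative function $V=\tilde W+B\tilde D$ therefore satisfies

$$
\dot V\le-\frac a2\tilde W-\frac{k_I}{\tilde\rho}B\tilde D-|e_q|^2 .
$$

Hence $e_q\in L^2$, so $K$ is bounded by (6). Then $\tilde\rho$ is bounded and $V$ decays exponentially. So do $\omega$, $p-\tilde n$ and $\tilde n-1$, which proves the last assertion.

If $K$ never exceeds $K_*$, it is bounded as well. In both cases, (6) and Lemma 4 give the remaining assertions. ∎

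**Theorem 3.** *Let Assumption 1 hold and let $b$ be $C^2$ with $\dot b$ and $\ddot b$ bounded. For all positive gains, every tracking solution satisfies*

$$
\Omega-\Omega_0\to0,\qquad\tau-(\tau_0-b)\to0,\qquad\int_0^T|e_q|^2dt=O(T^{1/3}).\tag{15}
$$

*In particular, the torque is bounded. Suppose also that $b$ is periodic and nonconstant. Let $\bar b$ be its mean and let $m$ be the mean of $|b-\bar b|^2$. Then*

$$
K(t)\sim\big(\tfrac32k_Imt\big)^{1/3},\qquad e_q(t)=\frac{b(t)-\bar b+o(1)}{\big(\tfrac32k_Imt\big)^{1/3}} .\tag{16}
$$

*Proof.* If $K$ is bounded, (15) follows from Lemma 4 and (6). In that case $\lambda_v+b\to0$ and $\dot\lambda_v\to0$, so $b(t+u)-b(t)\to0$ for every $u$. This is impossible for a nonconstant periodic $b$.

Assume from now on that $K\to\infty$. By Lemma 3, $\rho\sim\tilde\rho\sim K$ and $|e_q|^2=O(1/K)$. We use the comparison

$$
\dot f\le-af+g/K\ \text{ for large }t\quad\Longrightarrow\quad\limsup Kf\le\tfrac2a\limsup|g|.\tag{17}
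$$

It holds because $\dot K/K\to0$, so that $\frac{d}{dt}(Kf)\le-\frac a2Kf+|g|$ whenever $f>0$ and $t$ is large.

*Step 1: the rate.* In (14), we have $2\langle\dot b,\tilde n-p\rangle\le C(\tilde W/K)^{1/2}\le\frac a2\tilde W+C/K$. By (17), $\tilde W=O(1/K)$. Hence

$$
\omega=O(K^{-1/2}),\qquad|p-\tilde n|=O(1/K).
$$

Since $|n-\tilde n|\le2|b|/\rho$, also $|p-n|=O(1/K)$. Now (7) gives

$$
\dot D\le\dot\rho\le\frac{C/\rho-k_ID}{\rho}.
$$

Thus $\rho^3=O(t)$, which by (6) proves the last claim in (15). Since $\int^\infty dt/\rho=\infty$, we also get $D\to0$. Consequently $|e_q|^2=o(1/K)$.

*Step 2: the torque.* Put

$$
U=\tilde W-\frac{2}{\tilde\rho}\langle\dot b,\mathbb I\omega\rangle=\tilde W+O(K^{-3/2}).
$$

Equation (4) gives $\mathbb I\dot\omega=-\tilde\rho\tilde y_v+o(1)$, and the derivative of $\dot b/\tilde\rho$ is $O(1/K)$. Therefore

$$
\tfrac{d}{dt}(U-\tilde W)=2\langle\dot b,\tilde y_v\rangle+o(1/K).
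$$

Since $\tilde n\to1$, we have $p-\tilde n=\tilde n(\tilde y-1)=\tilde y-1+o(1/K)$. As $\dot b$ is pure,

$$
2\langle\dot b,\tilde n-p\rangle=-2\langle\dot b,\tilde y_v\rangle+o(1/K).
$$

These two terms cancel, so (14) gives $\dot U\le-aU+o(1/K)$. By (17), $\tilde W=o(1/K)$, and hence $|p-\tilde n|=o(1/K)$. It follows that $[p^*(\lambda+b)]_v=-\tilde\rho\tilde y_v\to0$. With (3), this completes the proof of (15). It also gives

$$
\tilde\rho\,p_v=\lambda_v+b+o(1).\tag{18}
$$

*Step 3: periodic $b$.* Let $P$ be a bounded primitive of $b-\bar b$, and put $\zeta=\lambda_v+\bar b+k_IP/\tilde\rho$. Using $\dot\lambda_v=-k_Ip_v$, (18) and the boundedness of $\dot{\tilde\rho}$, we find

$$
\dot\zeta=-\frac{k_I}{\tilde\rho}\big(\zeta+o(1)\big).
$$

Since $\int^\infty dt/\tilde\rho=\infty$, we get $\zeta\to0$ and so $\lambda_v\to-\bar b$. Then (18) and $e_{q,s}=-\frac12|e_q|^2=o(1/K)$ give $Ke_q=b-\bar b+o(1)$. Finally, (6) yields

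$$
\tfrac{d}{dt}K^3=\tfrac32k_I|b-\bar b|^2+o(1),
$$

and integration proves (16). ∎

**Remark 1.** In the periodic case, $\int_0^T|e_q|^2dt\sim(12mT/k_I^2)^{1/3}$. The exponent $1/3$ is thus attained, and the leading term does not depend on $k_P$, $k_D$ or the initial state.

**Remark 2.** The null set in Theorem 1 lies in the full closed-loop state space. We do not claim that its intersection with the particular slice $\sigma(0)=0$ is null in that slice. On that slice, convergence in ${\rm SO}(3)$ still holds for every solution, and Corollary 1 makes every solution tracking.

## 3 Case Studies

The following three examples are computed analytically. They use the inertia of [4],

$$
\mathbb I={\rm diag}(I_1,I_2,I_3)={\rm diag}(4.250,\,4.337,\,3.664).
$$

In the first case study, let $q_0=1$, $\Delta=\tau_0=0$ and $k_P=k_D=k_I=1$. The usual law with three integrators is

$$
\tau=-k_Pq_v-k_D\Omega-k_I\int q_v\,dt .
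$$

Its linearization has the characteristic polynomials $2I_jz^3+2k_Dz^2+k_Pz+k_I$, which are Hurwitz exactly when $k_Pk_D>k_II_j$. With these gains it is unstable about all three axes. By Theorems 1 and 2, the law (2) with the same gains converges from almost every initial state, with bounded integrator and torque.

The target equilibria of (2) form a line parametrized by $K$. Their transverse characteristic polynomials are those above, with $K$ in place of $k_P$. The equilibria with $K<4.337$ are therefore unstable, and the resulting oscillation raises $K$ according to (6). In particular, convergence for all gains does not mean that each equilibrium is Lyapunov stable.

In the second case study, take the smooth $2\pi$-periodic reference of [4] and the disturbance $\Delta=\cos(t/2)(1,1,1)$, for which the error in [4] does not vanish. With $\tau_0=\mathbb I\dot\Omega_0-(\mathbb I\Omega_0)\times\Omega_0$, we have $b=\Delta$, $\bar b=0$ and $m=3/2$. By Theorem 3, every tracking solution has bounded torque and satisfies

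$$
e_q(t)=\Big(\frac{4}{9k_It}\Big)^{1/3}\big(\cos(t/2)(1,1,1)+o(1)\big).
$$

If the inertia is unknown and $\tau_0=0$, then $b$ is still smooth, periodic and nonconstant, so the error decays with the same power of $t$.

In the third case study, we show that the exponent $1/2$ in Theorem 1 is attained for any positive gains. Let $q_0=1$, $\tau_0=0$ and $\sigma(0)=0$. Prescribe the motion $q=\cos\theta+\mathbf i\sin\theta$, where

$$
\theta=2\sqrt{I_1/k_I}\;r^{-1/4}\sin\phi,\qquad\phi=\tfrac45r^{5/4},\qquad r=1+t .
$$

Then $\lambda=K+\mu\mathbf i$, with $\dot K=k_I(1-\cos\theta)$ and $\dot\mu=-k_I\sin\theta$. This motion solves the closed loop for the disturbance

$$
\Delta(t)=\big(2I_1\ddot\theta+2k_D\dot\theta+K\sin\theta-\mu\cos\theta\big)\mathbf i .
$$

Use the expansions $1-\cos\theta=\theta^2/2+O(r^{-1})$ and $\sin\theta=\theta-\theta^3/6+O(r^{-5/4})$. Integration by parts shows that $r^{-c}\sin j\phi$ and $r^{-c}\cos j\phi$ have bounded primitives for $c\ge0$ and $j\ge1$. Hence, as $r\to\infty$,

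$$
K=2I_1r^{1/2}+O(\log r),\qquad\mu=O(1).
$$

Since $\dot\theta=O(1)$ and $\ddot\theta=-r^{1/2}\theta+O(1)$, the disturbance is bounded. By (6),

$$
\int_0^T|e_q|^2dt\sim\frac{4I_1}{k_I}T^{1/2}.
$$

Here the disturbance follows the rising resonance frequency of the loop. The velocity error does not tend to zero, and the torque has amplitude of order $t^{1/4}$. Thus none of the three conclusions in (15) extends to all bounded disturbances.

## 4 Conclusion

Integrating the quaternion error in its ambient space adds one state to the usual PID attitude controller. Under Assumption 1, the attitude then converges for all positive gains without knowledge of the inertia or the disturbance. Along tracking solutions, the added state converges when the residual torque is constant and grows like $t^{1/3}$ when that torque is smooth, periodic and nonconstant.

Because the stiffness never decreases, persistent attitude measurement noise can be expected to make it drift. The effects of leakage in the integrator, saturation and actuator dynamics remain to be analyzed. It is also open whether the same results hold for the embedding of ${\rm SO}(3)$ in $\mathbb R^{3\times3}$, where the undesired critical points can be degenerate.
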